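# The Price of Confidence in Gradient-Only Acceleration for Strongly Quasar-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $L$-smooth, $(\tau,\mu)$-strongly quasar-convex functions, the continuized Nesterov method accelerates without evaluating the objective. Its guarantees are probabilistic even when gradients are exact. We show how far their dependence on the failure probability can be improved. We consider all randomized algorithms that query only exact gradients, with known problem parameters and unrestricted dimension. Let $N_{\rm acc}=\tau^{-1}\sqrt{L/\mu}\log(1/\varepsilon)$ and $N_{\rm gd}=\tau^{-1}(L/\mu)\log(1/\varepsilon)$. For large enough $L/\mu$, small enough $\varepsilon/\tau^2$ and $0<\delta\le1/4$, the optimal number of queries to reach relative accuracy $\varepsilon$ with probability $1-\delta$ is
$$N_{\rm acc}+\min\Big\{N_{\rm gd},\sqrt{N_{\rm gd}\log(1/\delta)}\Big\},$$
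up to a factor $\mathcal O((\log\log(1/\delta))^2)$. For $\tau=1$, the lower bound implies that no such algorithm combines the accelerated rate with a failure probability smaller than every power of $\varepsilon$. The upper bound comes from a new randomized momentum rule. We also determine, up to the same factor, how a lower curvature bound reduces the cost of confidence.

**Keywords:** Non-Convex Optimization, Continuized Algorithms, Oracle Lower Bounds, High-Probability Guarantees

## 1 Introduction

We study the number of gradient evaluations needed to solve
$$\min_{x\in\mathbb R^d}f(x)=:f^*\tag{P}$$
when $f$ is smooth and strongly quasar-convex. Such a function is well behaved along rays from its minimizer, but may oscillate in other directions. With $\kappa:=\mu/L$, gradient descent converges linearly at rate $\tau\kappa$, and *acceleration* refers to the rate $\tau\sqrt\kappa$.

### 1.1 Three Routes to Acceleration

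**(i) Function values.** Hinder et al. (2020) select the momentum parameter by a binary search that compares values of $f$.

**(ii) Restricted non-convexity.** Hermant et al. (2024) show that Nesterov's method with fixed parameters accelerates if the curvature of $f$ is at least $-\tau\sqrt{\mu L}$.

**(iii) Randomness.** The continuized method of Even et al. (2021) takes gradient steps at the times of a Poisson process. Wang and Wibisono (2023) prove that it accelerates with neither function values nor a lower curvature bound. Hermant et al. (2025) improve its rate and its trajectory-wise guarantees.

### 1.2 Limits of the Known Guarantees and Contributions

The third route leaves a probability of failure. In Hermant et al. (2025, Section 4.2), the error exceeds the accelerated bound by a factor $c_0$ with probability at most $1/c_0$, plus a term exponentially small in the number of iterations. The term $1/c_0$ comes from Markov's inequality, and it remains in later work (Hermant, 2026; Gbaguidi and Hermant, 2026). With exact gradients, all the randomness is chosen by the algorithm. One might therefore expect a better analysis, or a better clock, to give much lighter tails at no cost.

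**Contributions.** Our results concern exact gradients without function values, in the parameter range of Theorem 2.

(i) We prove a lower bound that depends on the confidence level and holds for every randomized algorithm. For $\tau=1$, it shows that a polynomial tail is unavoidable at the accelerated rate (Corollary 3).

(ii) We give a momentum method that matches this bound up to a doubly logarithmic factor (Theorem 4). Its cost grows as $\sqrt{\log(1/\delta)}$, compared with $\log(1/\delta)$ in the continuized bound.

(iii) Both bounds allow a lower curvature bound $-a$. This parameter is absent from the continuized rate, but it governs the cost of confidence.

**Related work.** The closest lower bound is that of Hinder et al. (2020), for deterministic algorithms. We know of no earlier lower bound for this class that grows as $\delta\to0$. Kunsch and Rudolf (2019) answer the analogous question for Monte Carlo integration, using randomly placed bumps. Jordan et al. (2023) hide changes of value from deterministic gradient-only algorithms in non-smooth optimization.

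Our construction uses the chains of Nesterov (2004) and Carmon et al. (2021), with geometric weights as in Yue et al. (2023) and quadratic sub-chains as in Li et al. (2021). Flat regions and soft projections are standard tools against randomized algorithms (Woodworth and Srebro, 2016; Carmon et al., 2020). Our algorithm samples a gradient uniformly on a short segment, as do Cutkosky et al. (2023). The new ingredients are the multiscale system of masked springs in Section 4 and the slope-dependent weights in Section 3.2.

## 2 Assumptions and Notations

Objectives are $C^1$, $x^*$ denotes the minimizer, and the starting point is $x_0=0$. We write $s_+=\max\{s,0\}$, $s_-=(-s)_+$ and $\mathbf 1=(1,\dots,1)$. The letters $c,C$ denote positive universal constants that may change from line to line. We fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.

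### 2.1 Geometrical Assumptions

**Assumption (L-smooth).** For all $x,y$, $\;f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.

**Assumption (SQC$_{\tau,\mu}$).** For all $x$, $\;\frac1\tau\langle\nabla f(x),x-x^*\rangle\ge f(x)-f^*+\frac\mu2\|x-x^*\|^2$, where $\tau\in(0,1]$ and $\mu>0$.

**Assumption (LC$_a$).** For all $x,y$, $\;f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\frac a2\|y-x\|^2$.

We allow $a=\infty$, which removes the last assumption and gives the setting of Hermant et al. (2025). We put $\bar a:=\min\{a,L\}$. The class $\mathcal F$ consists of the functions, in any finite dimension, that satisfy the three assumptions and
$$f(0)-f^*+\mu\|x^*\|^2\le\Delta.$$

### 2.2 Gradient Algorithms

A *gradient algorithm with budget $N$* knows $d,\tau,\mu,L,a,\Delta$. It evaluates $\nabla f$ at $N$ points and returns a point $\hat x$. Each of these points is an arbitrary measurable function of a random seed and the previous answers.

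Let $\mathcal N(\varepsilon,\delta)$ be the smallest budget for which some gradient algorithm satisfies
$$\mathbb P\big(f(\hat x)-f^*>\varepsilon\Delta\big)\le\delta\qquad\text{for all }f\in\mathcal F.$$
The dilations $f\mapsto s^2f(\cdot/s)$ show that $\mathcal N$ does not depend on $\Delta$. We set
$$\ell:=\log\frac1\varepsilon,\qquad Q:=\frac{\bar a}{\tau\mu},\qquad p:=\min\Big\{Q,\frac{\log(1/\delta)}{\ell}\Big\},$$
with $p=Q$ when $\delta=0$.

## 3 The Trade-Off Between Rate and Confidence

We first recall the existing guarantee, with exact gradients and both of its free tuning constants set to $1/2$.

**Theorem 1** (Hermant et al., 2025, Sections 4.1–4.2). *Let $\kappa\le1/16$, $f\in\mathcal F$ and $c_0>1$. With probability at least $1-1/c_0-e^{-k/6}$, the $k$-th continuized iterate satisfies $f(\tilde x_k)-f^*\le2c_0\Delta e^{-\tau\sqrt\kappa\,k/4}$.*

This gives $\mathcal N(\varepsilon,\delta)\le C(\ell+\log(1/\delta))/(\tau\sqrt\kappa)$ for small $\varepsilon$.

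### 3.1 Main Result

**Theorem 2.** *There are universal constants $c,C>0$ such that, if $\bar a\ge C\mu$, $0<\varepsilon\le c\tau^2$ and $0\le\delta\le1/4$, then*
$$c\,\ell\left(\frac1{\tau\sqrt\kappa}+\frac{\sqrt{Qp}}{\log^2(2+p)}\right)\le\mathcal N(\varepsilon,\delta)\le C\,\ell\left(\frac1{\tau\sqrt\kappa}+\sqrt{Qp}\right).$$
*The lower bound also holds when $\mathcal F$ is restricted to functions with $L$-Lipschitz gradient.*

The proof is in Section 5.5. For $a=\infty$ we have $Q\ell=N_{\rm gd}$, and since $p\le\log(1/\delta)$, this gives the statement in the abstract.

**Corollary 3.** *Let $\tau=1$ and $a=\infty$. For every $r\in(0,1]$ there is $p_r\ge1$, depending only on $r$, with the following property. Let $\kappa\le1/p_r$, $k\ge p_r/\sqrt\kappa$ and $\varepsilon=e^{-r\sqrt\kappa\,k}$. For every gradient algorithm with budget $k$, some $f\in\mathcal F$ satisfies*
$$\mathbb P\big(f(\hat x)-f^*>\varepsilon\Delta\big)>\varepsilon^{p_r}.$$

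*Proof.* Take $\delta=\varepsilon^{p_r}$. Then $\ell\ge rp_r$ and $Q=1/\kappa\ge p_r$, so $p=p_r$. For $p_r$ large enough, Theorem 2 applies and gives $\mathcal N\ge crk\sqrt{p_r}/\log^2(2+p_r)>k$. ∎

**Comments.** Take $c_0$ exponential in $\sqrt\kappa\,k$ in Theorem 1. Corollary 3 then shows that, for $\tau=1$ and small $\kappa$, the term $1/c_0$ cannot be replaced by a function that decays faster than every power of $c_0$. This holds for any clock and any update rule that uses only gradients.

Theorem 2 also shows when confidence is free. The budget $\mathcal O(N_{\rm acc})$ suffices if
$$\bar a=\mathcal O\big(\sqrt{\mu L}\big)\qquad\text{or}\qquad\log\frac1\delta=\mathcal O\Big(\frac{L}{\tau\bar a}\log\frac1\varepsilon\Big),$$
and, up to logarithmic factors, only then. The first condition is weaker by a factor $\tau$ than that of Hermant et al. (2024). We do not know whether the factor $\log^2(2+p)$ can be removed.

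### 3.2 A Momentum Rule for High Confidence

Let $\kappa\le1/4$ and $0<\eta\le\sqrt\kappa/8$. Start from $x_0=z_0=0$ and write $v_k=z_k-x_k$. Given a step $s_k\in[0,\eta]$ and a weight $w_k\in[0,2\eta]$, set $\alpha_k=\frac\kappa2+\frac{w_k}{1-s_k}$ and
$$y_k=x_k+s_kv_k,\qquad x_{k+1}=y_k-\frac{\nabla f(y_k)}{L(1+\tau\alpha_k)},\qquad z_{k+1}=\frac{z_k+\tau\alpha_ky_k-\frac{\alpha_k}\mu\nabla f(y_k)}{1+\tau\alpha_k}.\tag{M}$$

To choose $s_k$ and $w_k$, let $\beta=\log(2/\delta)$ and
$$A_k=\prod_{i<k}\Big(1+\frac{\tau\alpha_i}2\Big),\qquad\lambda_k=\frac{2\beta A_k}\Delta,\qquad h_k=\min\Big\{\eta,\big(4\bar a\lambda_k\|v_k\|^2\big)^{-1/2}\Big\},$$
with $h_k=\eta$ if $v_k=0$. Put $\varphi_k(t)=\lambda_kf(x_k+th_kv_k)$. Let $t_*=1$ if $a\le L$ and $t_*=0$ otherwise. Draw an independent $U_k$, uniform on $[0,1]$.

* **Case A.** If $\varphi_k'(t_*)\ge1/4$, take $s_k=t_*h_k$ and $w_k=2\eta$.
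* **Case B.** Otherwise, compute $D_k=(1-U_k)\varphi_k'(U_k)$ and take $s_k=U_kh_k$ and $w_k=\vartheta(D_k)(1-U_k)h_k$. Here $\vartheta$ equals $2$ on $[0,\infty)$, $1/2$ on $[-1,0)$ and $0$ on $(-\infty,-1)$.

An iteration uses at most two gradients and no function value.

**Theorem 4.** *Let $f\in\mathcal F$, $\kappa\le1/4$, $0<\eta\le\sqrt\kappa/8$ and $\delta\in(0,1)$. For each $k\ge1000\,\beta\max\{1,\bar a\eta/\mu\}$, with probability at least $1-\delta$,*
$$f(x_k)-f^*\le\tfrac32\Delta\,e^{-\tau\eta k/128}.$$

The proof is deferred to Section 5.1.

## 4 How to Hide a Coordinate from the Gradient

A chain of $W$ quadratic springs takes $W$ queries to traverse and has condition number of order $W^2$. Springs between distant coordinates would improve its conditioning, but their gradients would reveal their far ends. We use springs whose gradient involves the far end only inside thin, randomly placed *walls*. Outside the walls, the gradient carries no information about their positions.

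### 4.1 Masked Springs

**Lemma 5.** *There is a $C^1$ function $\Lambda$, vanishing on $[1,\infty)$, with the following property. For all integers $n,W\ge1$, there is a random pair $(m,Z)$ taking finitely many values, with $m:\mathbb R^2\to\mathbb R_+$ and $Z\subset(0,1)$, such that:*

1. *$\nabla m$ is $CnW^2$-Lipschitz, and $m(s,t)=0$ unless $0<s<t$;*
2. *$s\,\partial_sm+t\,\partial_tm\ge2m$;*
3. *$m(s,t)\ge c(t-s)^2$ when $0<t/4\le s\le t$;*
4. *$\nabla m(s,1)=(\Lambda'(s),0)$ for every $s\notin Z$;*
5. *any fixed set of at most $nW$ points avoids $Z$ with probability at least $e^{-n}$.*

### 4.2 The Hard Chain

Fix integers $B,H,W\ge1$, and let $T=BHW$ and $q=2^{-1/(HW)}$. Block $0$ is $\{0\}$. For $1\le b\le B$, block $b$ consists of the indices $(b-1)HW<i\le bHW$. Put $\omega_i=16^{-b}$ on block $b$. A *chain* is a function of $u=(u_0,\dots,u_T)$ of the form
$$G(u)=\gamma u_0^2+\sum_{i=1}^T\omega_i\Big[(qu_i-u_{i-1})_+^2+\Upsilon(u_i)\Big]+\frac1W\sum_{(l,r)\in\mathcal I}\omega_r\,m_{l,r}\Big(\frac{u_l}q,u_r\Big),\tag{G}$$
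where:

* $\gamma\in(0,1]$;
* $\Upsilon\ge0$ vanishes at $0$, is constant near $1$, and has a $C$-Lipschitz derivative;
* $\mathcal I$ is a set of pairs $0\le l<r\le T$ such that $W$ divides $r-l$;
* the $(m_{l,r},Z_{l,r})$ are independent and given by Lemma 5 with $n=(r-l)/W$.

Define masses and a norm by
$$M_i=\omega_i\Big(1+\sum_{(l,r)\in\mathcal I:\ i\in\{l,r\}}(r-l)\Big),\qquad\|u\|_M^2=\sum_{i=0}^TM_iu_i^2.$$

An *interval of level $k$* is a pair $(j2^kW,(j+1)2^kW)$ with $j$ an integer and both endpoints in $[0,T]$. The *dyadic chain of depth $K\ge0$* has
$$H=2^K,\qquad\gamma=\frac1{(K+1)W},\qquad\Upsilon(s)=s_-^2,$$
and its set $\mathcal I$ consists of all intervals of levels $1,\dots,K$.

**Proposition 6.** *With $\nu=c/((K+1)^2HW^2)$, every realization of the dyadic chain satisfies*
$$\langle\nabla G(u),u\rangle\ge2G(u),\qquad G(u)\ge\nu\|u\|_M^2,\qquad G(\mathbf 1)=\gamma.$$
*Moreover, $G(u)\ge c\,16^{-B}\gamma$ whenever $u_T\ge1/2$.*

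A block of length $HW$ thus has condition number about $HW^2$, where a plain chain would have $H^2W^2$. The next result shows that the algorithm misses all the walls with probability at least $\frac12e^{-KHB}$.

### 4.3 From Chains to Arbitrary Algorithms

**Proposition 7.** *Let $\tau_0,\nu\in(0,1]$ and $G_0>0$. Suppose that every realization of a chain satisfies*
$$\tau_0^{-1}\langle\nabla G(u),u\rangle\ge G(u)+\nu\|u\|_M^2\quad\text{for all }u,\tag{1}$$
*and $G(u)\ge G_0$ whenever $u_T\ge1/2$. Then, for every gradient algorithm with budget $T$, there is a function $f$ with $C$-Lipschitz gradient that satisfies (SQC$_{\tau_0,\nu}$), $f^*=0$, $f(0)=G(\mathbf 1)$, $\|x^*\|=\|\mathbf 1\|_M$ and*
$$\mathbb P\big(f(\hat x)\ge G_0/2\big)\ge\frac12\exp\Big(-\sum_{(l,r)\in\mathcal I}\frac{r-l}W\Big).$$
*If $\mathcal I=\emptyset$ and $\Upsilon''\ge-a_0$ almost everywhere, with $a_0\ge0$, then $f$ also satisfies (LC$_{a_0+C\nu}$).*

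## 5 Proofs

### 5.1 Proof of Theorem 4

Define
$$\Psi_k=2(f(x_k)-f^*)+\frac\mu2\|z_k-x^*\|^2+\frac\mu2\|v_k\|^2,\qquad\xi_k=f(y_k)-f(x_k)-w_k\langle\nabla f(y_k),v_k\rangle.$$
Note that $\Psi_0\le2\Delta$.

**Lemma 8.** *For any $s_k\in[0,\eta]$ and $w_k\in[0,2\eta]$, the scheme (M) satisfies*
$$\Big(1+\frac{\tau\alpha_k}2\Big)\Psi_{k+1}+\frac\mu2s_k\|v_k\|^2\le\Psi_k+2\xi_k.$$

*Proof.* Drop the index $k$, mark the next iterate by $+$, and let $g=\nabla f(y)$. By convexity of the squared norm,
$$(1+\tau\alpha)\|z^+-x^*\|^2\le\|z-x^*-\alpha g/\mu\|^2+\tau\alpha\|y-x^*\|^2.$$
Expand, write $z-x^*=(1-s)v+(y-x^*)$ in the cross term, and apply (SQC$_{\tau,\mu}$) at $y$:
$$(1+\tau\alpha)\frac\mu2\|z^+-x^*\|^2\le\frac\mu2\|z-x^*\|^2-\alpha(1-s)\langle g,v\rangle-\tau\alpha(f(y)-f^*)+\frac{\alpha^2}{2\mu}\|g\|^2.$$
Since $(1+\tau\alpha)v^+=(1-s)v-(\alpha-\kappa)g/\mu$, we also have
$$(1+\tau\alpha)\frac\mu2\|v^+\|^2\le(1-s)\frac\mu2\|v\|^2-(\alpha-\kappa)(1-s)\langle g,v\rangle+\frac{(\alpha-\kappa)^2}{2\mu}\|g\|^2.$$
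Finally, (L-smooth) gives
$$(2+\tau\alpha)(f(x^+)-f^*)\le(2+\tau\alpha)(f(y)-f^*)-\frac1{2L}\|g\|^2.$$
Add the last three inequalities. The coefficient of $\langle g,v\rangle$ is $-(2\alpha-\kappa)(1-s)=-2w$. The parameter restrictions give $\kappa/2\le\alpha\le\sqrt{\kappa/2}$, so the coefficient of $\|g\|^2$ is at most $\alpha^2/\mu-1/(2L)\le0$. ∎

**An Exponential Supermartingale.** We have $\bar a\lambda_kh_k^2\|v_k\|^2\le1/4$. Using (LC$_a$) if $t_*=1$ and (L-smooth) if $t_*=0$, we obtain
$$\varphi_k'(t)\le\varphi_k'(t_*)+\tfrac14\qquad\text{for }t\in[0,1].\tag{2}$$
Call an iteration *null* if it is in Case B with $D_k<-1$, and let $I_k$ be the indicator of this event. We claim that
$$\mathbb E\big[2^{I_k}e^{\lambda_k\xi_k}\mid U_0,\dots,U_{k-1}\big]\le1.\tag{3}$$

In Case A, (2) gives $\varphi_k'\le2\varphi_k'(t_*)$ on $[0,1]$. Since $w_k\ge2h_k$ and $\varphi_k'(t_*)>0$,
$$\lambda_k\xi_k\le\varphi_k(t_*)-\varphi_k(0)-2\varphi_k'(t_*)\le0.$$

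In Case B, (2) gives $D_k\le1/2$, and $\lambda_k\xi_k=\varphi_k(U_k)-\varphi_k(0)-\vartheta(D_k)D_k$. We have $e^{-2D}\le1-D$ on $[0,1/2]$, $e^{-D/2}\le1-D$ on $[-1,0]$, and $2\le1-D$ for $D<-1$. The left side of (3) is therefore at most
$$\int_0^1e^{\varphi_k(t)-\varphi_k(0)}\big(1-(1-t)\varphi_k'(t)\big)\,dt=\Big[-(1-t)e^{\varphi_k(t)-\varphi_k(0)}\Big]_0^1=1.$$

By (3) and Markov's inequality, $\sum_{i<k}(\lambda_i\xi_i+I_i\log2)\le\beta$ with probability at least $1-\delta/2$. Multiply Lemma 8 at index $i$ by $\beta A_i/\Delta$ and sum. On this event,
$$\frac\beta\Delta A_k\Psi_k+\frac\mu4\sum_{i<k}\lambda_is_i\|v_i\|^2+\log2\sum_{i<k}I_i\le3\beta.\tag{4}$$

**Counting the Iterations.** Call an iteration *short* if it is in Case B with $h_i<\eta$. Then $\bar a\lambda_ih_i^2\|v_i\|^2=1/4$, so it contributes at least $U_i\mu/(16\bar a\eta)$ to the second term of (4). Let $Y_i=\min\{U_i,1-U_i\}$. By (4), the sum of $Y_i$ over short or null iterations is at most
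$$48\beta\bar a\eta/\mu+3\beta\le k/16.$$
The $Y_i$ are independent and uniform on $[0,1/2]$. By Hoeffding's inequality, $\sum_{i<k}Y_i\ge k/8$ except with probability at most $e^{-k/8}\le\delta/2$.

**Conclusion.** An iteration that is neither short nor null has $\alpha_i\ge w_i\ge\eta Y_i/2$. With probability at least $1-\delta$, we thus have both (4) and $\sum_{i<k}\alpha_i\ge\eta k/32$. The latter implies $\log A_k\ge\tau\eta k/128$, and (4) gives $2(f(x_k)-f^*)\le3\Delta/A_k$. ∎

### 5.2 Proof of Lemma 5

**The Walls.** Let $s_0=31/32$. For each $j\ge5$, divide the zone $[1-2^{-j},1-2^{-j-1}]$ into $3nW$ equal cells, numbered from left to right. Choose a uniformly random set of $n$ cell numbers. Let $Z$ be the union, over all zones, of the open cells with these numbers.

A set of at most $nW$ points forbids at most $nW$ cell numbers. It therefore avoids $Z$ with probability at least
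$$\prod_{i=0}^{nW-1}\Big(1-\frac n{3nW-i}\Big)\ge\Big(1-\frac1{2W}\Big)^{nW}\ge e^{-n}.$$
This proves property 5.

Define a non-increasing staircase $S$, equal to $2^{-10}$ on $(-\infty,s_0]$ and to $0$ on $[1,\infty)$. On each chosen cell of zone $j$, it drops by $3\cdot4^{-j}/(4n)$ along a rescaled copy of a fixed smooth step that is flat at both ends. It is constant on the other cells.

Then $S(1-2^{-j})=4^{-j}$. On zone $j$ we have $|S'|\le C2^{-j}W$ and $|S''|\le CnW^2$. Hence $S$ is $C^1$, and $S'$ is $CnW^2$-Lipschitz and vanishes outside $Z$. Also,
$$\tfrac14(1-s)^2\le S(s)\le4(1-s)^2\qquad\text{on }[s_0,1].$$

**The Visible Profile.** The function $(2^{-10}-3(1-s)^3)/s^2$ is positive and has a positive derivative at $s_0$. Fix a smooth, positive, non-decreasing function $\varrho$ on $(-\infty,s_0]$ that agrees with it near $s_0$ and is constant on $(-\infty,1/2]$. Set
$$\Lambda(s)=\begin{cases}s_+^2\varrho(s)-2^{-10},&s\le s_0,\\-3(1-s)_+^3,&s\ge s_0,\end{cases}\qquad\phi=\Lambda+S,\qquad\psi(s)=s\Lambda'(s)-2\phi(s).$$
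Both $\phi$ and $\psi$ vanish outside $(0,1)$ and have $CnW^2$-Lipschitz derivatives. On $[0,s_0]$, we have $\phi=s^2\varrho$ and $\psi=s^3\varrho'$. On $[s_0,1]$,
$$\tfrac18(1-s)^2\le\phi(s)\le4(1-s)^2,\qquad8(1-s)^2\le s\Lambda'(s)\le9(1-s)^2.$$
It follows that $0\le\psi\le C_0\phi$ for a universal $C_0$, and that $\phi(s)\ge c(1-s)^2$ on $[1/4,1]$.

**The Spring.** Fix a smooth non-decreasing $\pi$ with $\pi(1)=0$, $\pi'(1)=1$, $|\pi|\le1/(2C_0)$, and $\pi'=0$ outside $[1/2,2]$. Let $m=0$ for $t\le0$ and
$$m(s,t)=t^2\big[\phi(s/t)+\pi(t)\psi(s/t)\big]\qquad\text{for }t>0.$$
Then $m\ge t^2\phi(s/t)/2\ge0$, which proves property 3.

The function $m$ vanishes outside the cone $0<s<t$, and its gradient tends to zero at the origin. Inside the cone, its second derivatives are combinations of $\phi,\psi$ and their first two derivatives. The coefficients are polynomials in the bounded quantities $s/t,\pi,t\pi',t^2\pi''$. This proves property 1.

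Differentiating along a ray gives $s\partial_sm+t\partial_tm=2m+t^3\pi'(t)\psi(s/t)\ge2m$, which is property 2. Finally,
$$\partial_sm(s,1)=\Lambda'(s)+S'(s),\qquad\partial_tm(s,1)=2\phi(s)-s\phi'(s)+\psi(s)=-sS'(s),$$
which gives property 4. ∎

### 5.3 Proof of Proposition 6

The inequality $\langle\nabla G,u\rangle\ge2G$ holds term by term. At $u=\mathbf 1$, every term except the first vanishes. It remains to prove the two lower bounds on $G$.

**Setting.** Write $G=\sum_{b=0}^B16^{-b}E_b$, assigning each term to the block of its largest index. Let $V_b$ be the maximum of $|u_i|$ on block $b$. Fix $b\ge1$, put $i_0=(b-1)HW$, and define
$$v_i=q^{i-i_0}(u_i)_+,\qquad i_0\le i\le i_0+HW.$$
Then $(u_i)_+\le2v_i$. Below we consider only intervals with both endpoints in this range.

Let $e_0=W\sum_{i\in\text{block }b}(qu_i-u_{i-1})_+^2$. For $k\ge1$, let $e_k$ be the sum of $m_{l,r}(u_l/q,u_r)$ over the intervals of level $k$. Thus $\sum_ke_k\le WE_b$. Put $\sigma_k=C\sqrt{e_k}$, with $C$ large enough. By Cauchy–Schwarz,
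$$\Sigma:=\sum_{k=0}^K\sigma_k\le C\sqrt{(K+1)WE_b}.$$

**Increments.** Since $v_i-v_{i-1}\le(qu_i-u_{i-1})_+$, every interval $(l,r)$ of level $0$ satisfies
$$v_i\le v_l+\sigma_0\qquad\text{for }l\le i\le r.\tag{5}$$
Call an interval *steep* if $v_l<v_r/2$. We claim that an interval of level $k$ that is not steep satisfies
$$v_r\le v_l+\sigma_k.\tag{6}$$
We may assume that $k\ge1$ and $v_r>v_l$. Then $u_l,u_r>0$ and $u_l/(qu_r)=q^{r-l-1}v_l/v_r\in[1/4,1]$. Property 3 of Lemma 5 gives
$$v_r-v_l\le qu_r-u_l\le u_r-u_l/q\le\sigma_k.$$

**Steep Intervals.** We show by induction that a steep interval of level $k$ satisfies
$$v_r\le2\sigma_0+4\sum_{j<k}\sigma_j.\tag{7}$$
For $k=0$, this follows from $v_r/2<v_r-v_l\le\sigma_0$. For $k\ge1$, split the interval into halves.

* If the right half is steep, apply the induction hypothesis to it.
* If only the left half is steep, apply the induction hypothesis to it and (6) to the right half.
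* If neither half is steep, (6) gives $v_r/2<v_r-v_l\le2\sigma_{k-1}$.

Each case yields (7), whose right side is at most $6\Sigma$.

**Conclusion.** Let $i$ be in block $b$. By binary expansion, consecutive intervals of distinct levels lead from $i_0$ to the last multiple of $W$ not exceeding $i$. Apply (7) to the last steep one, if there is one. Then apply (6) to those that follow and (5) to the remainder. This gives $v_i\le v_{i_0}+8\Sigma$.

Since also $(u_i)_-^2\le E_b$, we obtain
$$V_b\le2V_{b-1}+C\sqrt{E_b/\gamma},\qquad V_0=\sqrt{E_0/\gamma}.$$
Multiply by $4^{-b}$ and take Euclidean norms over $b$. The shifted term has coefficient $1/2$ and can be absorbed, so
$$\sum_{b=0}^B16^{-b}V_b^2\le C\,G(u)/\gamma.$$
This proves the bound for $u_T\ge1/2$. The total mass of block $b$ is at most $16^{-b}(2K+1)HW$, so we also get $\|u\|_M^2\le C(K+1)^2HW^2G(u)$. ∎

### 5.4 Proof of Proposition 7

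**Hiding the Coordinates.** Index the coordinates of $x$ by $(i,j)\in\{0,\dots,T\}\times\{1,\dots,d_0\}$, with $d_0$ to be chosen. Draw $J_0,\dots,J_T$ uniformly from $\{1,\dots,d_0\}$, independently of each other and of the springs. Set
$$u_i(x)=1-\frac{x_{i,J_i}}{\sqrt{M_i}},\qquad g_0(x)=G(u(x))+\nu\sum_i\sum_{j\ne J_i}x_{ij}^2.$$
Let $x^*$ have entries $\sqrt{M_i}$ at $(i,J_i)$ and $0$ elsewhere. Its norm is $R:=\|\mathbf 1\|_M$. By (1),
$$\tau_0^{-1}\langle\nabla g_0(x),x-x^*\rangle\ge g_0(x)+\nu\|x-x^*\|^2.\tag{8}$$

**Flattening.** Let $\theta>0$ be small. For each spring $(m,Z)$, put $Y=\{(s,1):s\notin Z\}$. Mollifying an indicator gives a cutoff $\chi_Y$ equal to $1$ within distance $\theta$ of $Y$ and to $0$ beyond distance $3\theta$. Its first and second derivatives are bounded by $C/\theta$ and $C/\theta^2$. Define
$$\tilde m(s,t)=m(s,t)+\chi_Y(s,t)\big[m(s,1)-m(s,t)\big].$$
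By property 4 of Lemma 5, the bracket and its gradient vanish on $Y$. On the support of $\chi_Y$, they are therefore bounded by $CnW^2\theta^2$ and $CnW^2\theta$. Hence $\nabla\tilde m$ is $CnW^2$-Lipschitz, and
$$\nabla\tilde m(s,t)=(\Lambda'(s),0)\qquad\text{if }s\notin Z\text{ and }|t-1|<\theta.\tag{9}$$

Obtain $g$ from $g_0$ by replacing every $m$ by $\tilde m$ and adding $\nu\sum_ix_{i,J_i}^2\,\chi((u_i-1)/\theta)$.

In the variables $u$, the Hessian form of the term $(l,r)$ in a direction $h$ is bounded in absolute value by $C\omega_r(r-l)(h_l^2+h_r^2)$ almost everywhere. That of the $i$-th term in the first sum of (G) is bounded by $C\omega_i(h_{i-1}^2+h_i^2)$. The weights are non-increasing, so the total, including $\gamma u_0^2$, is at most $C\|h\|_M^2$. The terms with coefficient $\nu$ contribute a diagonal Hessian in $x$ bounded by $C\nu$. Thus $\nabla g$ is $C$-Lipschitz. Under the last hypothesis of the proposition, we also get $\nabla^2g\succeq-(a_0+C\nu)I$.

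The difference $e=g-g_0$ vanishes on $\{\max_iu_i<1/2\}$. Outside this set, $\|x-x^*\|\ge\frac12\min_i\sqrt{M_i}$. As $\theta\to0$, both $e$ and $\nabla e$ tend to zero uniformly in $x$, $d_0$ and the realization. We can therefore fix $\theta$ so that
$$|e|\le G_0/2,\qquad|e|+\tau_0^{-1}\|\nabla e\|\,\|x-x^*\|\le\tfrac\nu2\|x-x^*\|^2.$$
We also require that $\theta<1/6$, that $q(1+\theta)<1-\theta$, and that $\Upsilon$ is constant on $[1-\theta,1+\theta]$. By (8),
$$\tau_0^{-1}\langle\nabla g(x),x-x^*\rangle\ge g(x)+\tfrac\nu2\|x-x^*\|^2.$$
In particular, $t\mapsto t^{-\tau_0}g(x^*+t(x-x^*))$ is non-decreasing for $t>0$. Since $g=g_0\ge0$ near $x^*$, we have $g\ge0=g(x^*)$ everywhere. Thus $g$ satisfies (SQC$_{\tau_0,\nu}$).

**Bounding the Queries.** Define
$$\Pi(x)=\chi\Big(\frac{\|x\|}{4R}\Big)x,\qquad P(x)=(\|x\|-2R)_+^2,\qquad f=g\circ\Pi+C_1P.$$
We have $\|\Pi\|\le8R$, $\|D\Pi\|\le C$ and $\|D^2\Pi\|\le C/R$. So $0\le g\circ\Pi\le CR^2$, and the gradient of $g\circ\Pi$ is bounded by $CR$ and is $C$-Lipschitz.

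On $\|x\|\le4R$, we have $f=g+C_1P$. The function $P$ is convex and non-negative with $P(x^*)=0$, so the quasar-convexity inequality and the lower Hessian bound are preserved there.

On $\|x\|\ge4R$, we have $P\ge4R^2$, $\nabla^2P\succeq I$ and
$$\langle\nabla P(x),x-x^*\rangle-P(x)\ge\|x\|(\|x\|-2R)\ge\|x\|^2/2.$$
For a large enough universal $C_1$, it follows that in this region
$$\langle\nabla f(x),x-x^*\rangle\ge f(x)+\tfrac12\|x-x^*\|^2,\qquad\nabla^2f\succeq0,\qquad f\ge g(0)=G(\mathbf 1)\ge G_0.$$
Every realization of $f$ thus has all the stated analytic properties.

**A Fictitious Run.** Fix the seed of the algorithm. For $0\le t\le T$, let $\zeta_t$ consist of $J_t$ and the springs with right endpoint $t$. These variables are independent. Obtain $\hat g_t$ from $g$ as follows.

* Delete the terms with $i>t$ from the first sum of (G).
* Replace $\tilde m_{l,r}$ by $\Lambda(u_l/q)$ if $l\le t<r$, and by $0$ if $l>t$.
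* In each row $i>t$, replace the terms with coefficient $\nu$ by $\nu\sum_jx_{ij}^2$.

The function $\hat g_t$ depends only on $\zeta_0,\dots,\zeta_t$. For $0\le t<T$, answer the query $x^t$ with $\nabla(\hat g_t\circ\Pi+C_1P)(x^t)$, and call the output $x^T$. Then $\bar x^t:=\Pi(x^t)$ depends only on $\zeta_0,\dots,\zeta_{t-1}$.

For $0\le r\le T$, let $\mathcal A_r$ be the event that both of the following hold:

(a) $|u_r(\bar x^t)-1|<\theta$ for every $t\le r$;

(b) $u_l(\bar x^t)/q\notin Z_{l,r}$ for every $l$ with $(l,r)\in\mathcal I$ and every $l\le t<r$.

This event depends only on $\zeta_0,\dots,\zeta_r$. Condition on $\zeta_0,\dots,\zeta_{r-1}$. Condition (a) excludes at most $64(T+1)R^2/(\theta^2M_r)$ values of $J_r$. For $d_0$ large enough, it therefore has probability at least $2^{-1/(T+1)}$. For each $l$, condition (b) asks that $r-l$ fixed points avoid $Z_{l,r}$. Independence and property 5 of Lemma 5 give
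$$\mathbb P\Big(\bigcap_{r=0}^T\mathcal A_r\Big)\ge\frac12\exp\Big(-\sum_{(l,r)\in\mathcal I}\frac{r-l}W\Big).$$

**Conclusion.** On this event, $|u_i(\bar x^t)-1|<\theta$ whenever $i\ge t$. The terms deleted from the first sum then have zero gradient at $\bar x^t$. By (9), the spring replacements preserve the gradient as well: use (b) if $l\le t<r$, and $u_l/q>1$ if $l>t$. The replacements in the rows $i>t$ are exact near $\bar x^t$.

Thus $\nabla\hat g_t(\bar x^t)=\nabla g(\bar x^t)$, and by induction the fictitious run is the true run on $f$. If $\|x^T\|\le4R$, then $u_T(x^T)\ge1/2$ and $f(x^T)\ge g(x^T)\ge G_0/2$. Otherwise $f(x^T)\ge G_0$. Averaging over the seed shows that one of the finitely many realizations of $f$ has the required failure probability. ∎

### 5.5 Proof of Theorem 2

**Upper Bound.** Suppose first that $p<Q$. Then $\beta\le\frac32p\ell$. Take
$$\eta=\min\Big\{\frac{\sqrt\kappa}8,\frac1{\tau\sqrt{Qp}}\Big\}.$$
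Both $\beta$ and $\beta\bar a\eta/\mu=\beta\tau Q\eta$ are at most $\frac32\ell\sqrt{Qp}$. Also, $\ell/(\tau\eta)\le\ell\big(8/(\tau\sqrt\kappa)+\sqrt{Qp}\big)$. Theorem 4 gives the claim.

If $p=Q$, use (M) with constant parameters.

* If $a\le L$, take $s_k=w_k=\eta=\min\{\sqrt\kappa/8,\mu/(2a)\}$. Then $\alpha_k\ge\eta$, and (LC$_a$) gives $2\xi_k\le a\eta^2\|v_k\|^2\le\frac\mu2s_k\|v_k\|^2$.
* If $a>L$, take $s_k=w_k=0$. Then $\alpha_k=\kappa/2$ and $\xi_k=0$.

In both cases Lemma 8 gives $A_k\Psi_k\le2\Delta$, so $C\ell\big(1/(\tau\sqrt\kappa)+Q\big)$ queries suffice.

**Lower Bound.** Set $B=\lceil\ell/12\rceil\le\ell$. Since $\tau\ge\sqrt\varepsilon$ and $16^{-B}\ge\varepsilon^{1/4}/16$,
$$\tau16^{-B}/\varepsilon\ge\varepsilon^{-1/4}/16.\tag{10}$$
This ratio exceeds any prescribed universal constant once $c$ in the theorem is small enough.

Appendix A proves that $\mathcal N\ge c\ell/(\tau\sqrt\kappa)$. For the second term, take the dyadic chain. By Proposition 6, Proposition 7 applies with $\tau_0=1$ and $G_0=c16^{-B}\gamma$. Multiply the resulting function by the known constant $\Gamma=\tau\mu/\nu$. It then satisfies (SQC$_{1,\tau\mu}$), and hence (SQC$_{\tau,\mu}$). Its gradient is $\bar a$-Lipschitz provided that
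$$(K+1)^2HW^2\le c_1Q,\tag{11}$$
for a suitable universal $c_1\le1/4$.

Since $\nu\|\mathbf 1\|_M^2\le\gamma$, this function belongs to $\mathcal F$ with $\Delta=2\Gamma\gamma/\tau$. The error threshold is $\Gamma G_0/2=c\tau16^{-B}\Delta$, which exceeds $\varepsilon\Delta$ by (10). The intervals of each level have total length $T$. Therefore, under (11),
$$\delta<\tfrac12e^{-KHB}\quad\Longrightarrow\quad\mathcal N(\varepsilon,\delta)>BHW.\tag{12}$$

**Parameter Tuning.** If $c_1p<1$, then $\sqrt{Qp}\le C/(\tau\sqrt\kappa)$, and Appendix A suffices. Otherwise, take the largest $K\ge0$ with $(K+1)^22^K\le c_1p$, and let $W=\lfloor\sqrt{Q/p}\rfloor\ge1$.

Then (11) holds and $KHB\le p\ell/4\le\frac14\log(1/\delta)$. Since $\delta\le1/4$, the hypothesis of (12) holds. By maximality of $K$, we have $H\ge cp/\log^2(2+p)$. Hence
$$\mathcal N(\varepsilon,\delta)\ge c\,\ell\,\frac{\sqrt{Qp}}{\log^2(2+p)}.$$
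Averaging the two lower bounds completes the proof. ∎

## Appendix A. The Term Independent of the Confidence Level

We prove that $\mathcal N\ge c\ell/(\tau\sqrt\kappa)$ under the hypotheses of Theorem 2. The argument adapts the chains of Carmon et al. (2021) and Hinder et al. (2020). We use two chains with $\mathcal I=\emptyset$, for which Proposition 7 gives failure probability at least $1/2>\delta$.

For both chains, $\nu$ is of order $W^{-2}$ and $\Upsilon''\ge-C\nu$. Keep $B=\lceil\ell/12\rceil$, take $W=\lfloor c/\sqrt\kappa\rfloor\ge1$, and multiply the function of Proposition 7 by $\mu/\nu$. The result has an $L$-Lipschitz gradient and satisfies (SQC$_{\tau_0,\mu}$) and (LC$_{C\mu}$), hence (LC$_a$). By (10), we obtain $\mathcal N>BHW$ as soon as
$$\tau_0\ge\tau\qquad\text{and}\qquad G_0\ge c\tau16^{-B}\big(G(\mathbf 1)+\nu\|\mathbf 1\|_M^2\big).\tag{13}$$

**Large $\tau$.** The dyadic chain of depth $0$ satisfies (1) and (13) with $\tau_0=1$, by Proposition 6. This gives $\mathcal N\ge c\ell/\sqrt\kappa$, which proves the claim when $\tau$ exceeds a universal constant.

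**Small $\tau$.** Take $\gamma=1/W$, $\nu=W^{-2}$ and
$$\Upsilon(s)=W^{-2}\int_0^st\,\bar\chi(t)\,dt,\qquad\bar\chi(t)=1-\chi(4(t-1)).$$
Here $M_i=\omega_i$, and $\bar\chi=1$ outside $(1/2,3/2)$. Put
$$\mathcal R:=\langle\nabla G(u),u\rangle=\frac{2u_0^2}W+\sum_{i=1}^T\omega_i\Big[2(qu_i-u_{i-1})_+^2+\frac{u_i^2\bar\chi(u_i)}{W^2}\Big].$$
Suppose that $u_i\ge1/2$ and $u_j\le1/8$, with $0<i-j\le W$. Then $q^{i-j}u_i-u_j\ge1/8$, so telescoping and Cauchy–Schwarz give
$$\sum_{n=j+1}^i(qu_n-u_{n-1})_+^2\ge\frac1{64W}.\tag{14}$$

We claim that $\|u\|_M^2\le CHW^2\mathcal R$. The coordinate $u_0$ and the coordinates outside $(1/2,3/2)$ contribute at most $W^2\mathcal R$. If other coordinates remain, let $i\ge1$ be the first index with $u_i>1/2$. The remaining coordinates contribute at most $3HW\omega_i$, so it suffices to show that $\mathcal R\ge\omega_i/(64W)$. Consider the indices $(i-W)_+\le j<i$.

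* If one of them has $u_j\le1/8$, use (14).
* If none does and $i\le W$, use $u_0>1/8$.
* If none does and $i>W$, these $W$ coordinates lie in $(1/8,1/2]$, and each contributes at least $\omega_i/(64W^2)$ to $\mathcal R$.

This proves the claim. Since $G\le\mathcal R/2+\|u\|_M^2/(2W^2)$, inequality (1) holds with $\tau_0=1/(C_2H)$ for a universal $C_2\ge1$.

Now suppose that $u_T\ge1/2$. Either (14) applies within the last $W$ coordinates, or all of them exceed $1/8$. In the latter case each has $\Upsilon(u_j)\ge1/(128W^2)$. We may thus take $G_0=16^{-B}/(128W)$. Moreover, $G(\mathbf 1)+\nu\|\mathbf 1\|_M^2\le CH/W$.

For $\tau\le1/C_2$, the choice $H=\lfloor1/(C_2\tau)\rfloor$ therefore satisfies (13), and gives $\mathcal N>BHW\ge c\ell/(\tau\sqrt\kappa)$. ∎
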